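# Learning Discrete Distributions at Every Alphabet Size: The Minimax Kullback–Leibler Risk to Within O(1/n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a distribution on $k$ symbols from $n$ samples under Kullback–Leibler (KL) loss is a basic problem in learning theory. Its minimax risk is known sharply when $n/k$ tends to zero or infinity. When $n$ and $k$ are comparable, the available upper and lower bounds differ by a constant factor. This paper closes that gap. We define a function $\Phi$ through a convex program for a single Poisson observation, and prove that the minimax risk equals $\Phi(n/k)+O(1/n)$ for all $n$ and $k$. The implied constant is absolute, and the order of the error cannot be improved. The bound is attained by a fixed smoothing table that depends only on $n/k$, followed by a closed-form correction. We also obtain the minimax risk through its constant term when $k\gg n$. Finally, we show that additive smoothing and absolute discounting are strictly suboptimal at every fixed ratio $n/k$, however their parameters are tuned on the data.

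## I. Introduction

Estimating a distribution on $k$ symbols from $n$ independent samples under KL loss is the simplest form of next-symbol prediction with logarithmic loss. The empirical distribution can miss a symbol and then has infinite loss, so the counts must be smoothed. The standard benchmark for a smoothing rule is the minimax expected loss $R_{n,k}$.

For fixed $k$, this benchmark is well understood. Add-constant rules were studied in [1]. Count-dependent corrections were introduced in [2], and Braess and Sauer [3] proved that $nR_{n,k}\to(k-1)/2$. A second-order expansion away from the boundary of the simplex was given in [4]. Other losses were treated in [5]. High-probability guarantees were obtained in [6], which also surveys the bounds in expectation.

Less is known when the alphabet grows with the sample. Paninski [7] derived upper bounds by convex optimization and lower bounds from Dirichlet priors. These agree to leading order as $n/k\to0$ or $n/k\to\infty$. For intermediate ratios, they were shown numerically to be within a factor of two. Absolute discounting was shown to attain the minimax rates in [8]. Empirical Bayes methods compete with oracles that know the distribution up to relabeling. Up to logarithms, their regret is $n^{-1/2}$ for estimators of Good–Turing type [9] and $n^{-2/3}$ for nonparametric maximum likelihood [10]. These guarantees imply near-minimaxity at the same accuracy, but they do not state the minimax value.

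Our aim is to determine $R_{n,k}$ at every ratio $n/k$, with the best possible uniform error. We reduce the problem to a least favorable prior for one coordinate. Such reductions are familiar from the asymptotic minimax Bayes method [11], [12], and coordinatewise Poisson Bayes rules also underlie [10]. The difficulty here is to make the reduction accurate to order $1/n$, for a fixed sample size and uniformly in $k$. The contributions are as follows.

1. We construct an estimator with no parameter fitted to the data whose risk is at most $\Phi(n/k)+1/n$, for every $n$, $k$ and distribution.
2. We prove that every estimator has worst-case risk at least $\Phi(n/k)-C/n$, where $C$ is an absolute constant.
3. We show that $R_{n,k}=\log(k/n)-\log\log(k/n)-1+o(1)$ when $n\to\infty$ and $k/n\to\infty$. We also show that the usual tuned smoothing rules miss the minimax risk by a positive constant at every fixed ratio.

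Section II introduces the scalar problem and states our questions. Section III gives the estimator, and Section IV gives the lower bound. Section V treats very large alphabets and tuned rules, and Section VI concludes. All proofs are in Appendix A, and two technical lemmas are in Appendix B.

**Notation.** Logarithms are natural. We write $D(x\|y)=x\log(x/y)-x+y\ge0$, with the usual conventions at zero. The KL divergence between probability vectors is $\mathrm{KL}(p\|q)=\sum_iD(p_i\|q_i)$. The Poisson probabilities are $w_j(\lambda)=e^{-\lambda}\lambda^j/j!$, and $\mathbb E_\lambda$ denotes expectation over $X\sim\mathrm{Poi}(\lambda)$. We write $\mathbb E[U;F]$ for $\mathbb E[U\mathbf 1_F]$. The relation $U\lesssim V$ means $U\le CV$ for an absolute constant $C$, whose value may change between occurrences. The digamma function is $\psi$.

## II. Preliminaries and Problem Statement

Let $n\ge1$ and $k\ge2$. We observe the counts $N=(N_1,\dots,N_k)$ of $n$ independent draws from an unknown probability vector $p$. The worst-case risk of an estimator $\hat p$ and the minimax risk are
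$$
\bar R(\hat p)=\sup_p\mathbb E\,\mathrm{KL}(p\|\hat p(N)),\qquad R_{n,k}=\inf_{\hat p}\bar R(\hat p).
$$
The supremum is over the whole simplex. By sufficiency and convexity, randomization and the order of the draws do not help. Since draws may be discarded, $R_{n,k}$ is nonincreasing in $n$.

We will use two elementary facts. First, $\log t\le t-1$ gives
$$
(\sqrt x-\sqrt y)^2\le D(x\|y)\le (x-y)^2/y. \tag{1}
$$
Second, let $\boldsymbol\lambda=(\lambda_i)$ be a nonnegative vector with sum $\Lambda>0$. For a probability vector $q$ and $y>0$,
$$
\sum_iD(\lambda_i\|yq_i)=\Lambda\,\mathrm{KL}(\boldsymbol\lambda/\Lambda\,\|\,q)+D(\Lambda\|y). \tag{2}
$$

### A. Poisson tables and least favorable priors

A *table* is a sequence $a=(a_j)_{j\ge0}$ of positive numbers. It estimates a Poisson mean $\lambda\geq 0$ by $a_X$, with risk
$$
r_a(\lambda)=\mathbb E_\lambda D(\lambda\|a_X).
$$
For a finite measure $G$ on $[0,\infty)$, let $\rho(G)=\inf_a\int r_a\,dG$. Define
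$$
\varphi(c)=\sup\Big\{\rho(G):G\text{ a probability measure},\ \int\lambda\,dG\le c\Big\},\qquad
\Phi(c)=\frac{\varphi(c)}c. \tag{3}
$$

Suppose that $\lambda\sim G\ne\delta_0$ and $X\mid\lambda\sim\mathrm{Poi}(\lambda)$, and put $f_j=\mathbb P(X=j)$. The posterior mean is given by Robbins' formula [13], $a_j=(j+1)f_{j+1}/f_j$. With $\ell_j=\mathbb E[D(\lambda\|a_j)\mid X=j]$, we have
$$
\mathbb E[D(\lambda\|y)\mid X=j]=\ell_j+D(a_j\|y). \tag{4}
$$
Thus $a$ is the unique Bayes table, and $\rho(G)=\mathbb E\ell_X$.

The next lemma uses a variant of the Braess–Sauer rule [3]. We need an explicit margin below $1/2$, so we give a separate proof.

**Lemma 1.** *Let $a^\circ_0=0.49$, $a^\circ_1=1.9$, and $a^\circ_j=j+0.7$ for $j\ge2$. Then*
$$
r_{a^\circ}(\lambda)\le\frac12-\frac1{100}\,\mathbb E_\lambda\frac1{X+1}\qquad(\lambda\ge0). \tag{5}
$$
*Moreover, for every $c>0$,*
$$
\max\Big\{\frac{5c}{12(c+2)},\ \frac12-\frac2{1+c}\Big\}\le\varphi(c)\le\frac12-\frac1{100(1+c)}, \tag{6}
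$$
$$
\Phi(c)\le\Phi(2c)+\log2. \tag{7}
$$

**Lemma 2.** *For every $c>0$, the supremum in (3) is attained by a unique prior $G_c$, and this prior has mean $c$. There are $A,B>0$ such that $\varphi(c)=A+Bc$ and the Bayes table $a$ of $G_c$ satisfies*
$$
r_a(\lambda)\le A+B\lambda\quad\text{for all }\lambda\ge0, \tag{8}
$$
*with equality $G_c$-almost surely. The support of $G_c$ is unbounded and has finitely many points in each bounded interval.*

Integrating any inequality of the form (8) against $G_c$ shows that
$$
\Phi(c)=\min_{a,A,B}\big\{A/c+B:\ r_a(\lambda)\le A+B\lambda\text{ for all }\lambda\ge0\big\}. \tag{9}
$$
This is a convex program. Each feasible table gives an upper bound on $\Phi(c)$, and each prior in (3) gives a lower bound.

### B. Problem statement

The count $N_i$ is approximately Poisson with mean $np_i$, and these means average to $n/k$. This suggests comparing $R_{n,k}$ with $\Phi(n/k)$. There are two obstacles. The Poisson approximation fails for large probabilities. Also, under an independent prior the total count has random fluctuations, and a direct concentration argument loses order $n^{-1/2}$ even when $n=k$. We therefore ask:

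1. Can the optimal Poisson table be turned into a multinomial estimator at a cost of only $O(1/n)$?
2. Can any estimator, including one that learns a prior from the counts, improve on $\Phi(n/k)$ by more than $O(1/n)$ in the worst case?

The next two sections show that the answers are yes and no, respectively.

## III. A Fixed Smoothing Rule with Risk at Most $\Phi(n/k)+1/n$

Given a table $a$, we interpolate between its entry and the raw count:
$$
t_j=\Big(1-\frac jn\Big)a_j+\frac{j^2}n\quad(0\le j\le n),\qquad
\hat p^{\,a}_i=\frac{t_{N_i}}{\sum_{l=1}^kt_{N_l}}. \tag{10}
$$

**Theorem 1.** *If a table $a$ and constants $A,B$ satisfy (8), then for all $n$ and $k$,*
$$
\bar R(\hat p^{\,a})\le \frac{kA}n+B+\frac1n .
$$
*In particular, the Bayes table of $G_{n/k}$ gives $\bar R(\hat p^{\,a})\le\Phi(n/k)+1/n$.*

**Remark 1.** The table is chosen before the data are seen, and evaluating (10) takes $O(k)$ operations. One may also avoid the infinite table. In the spirit of [7], minimize $(kA+nB)/n$ over $t_0,\dots,t_n>0$ and $A,B$, subject to
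$$
\mathbb E\,D(nx\|t_Y)\le A+Bnx\quad\text{for all }x\in[0,1],\qquad Y\sim\mathrm{Bin}(n,x).
$$
This convex program has $n+3$ variables. The proof of Theorem 1 shows that its value is at most $\Phi(n/k)+1/n$, and that the objective at any feasible point bounds the risk of the normalized table.

## IV. A Matching Lower Bound for All Estimators

For the lower bound, we draw the Poisson means independently from $G_{n/k}$ and condition on the total count. Controlling this conditioning requires moment and smoothness bounds that are uniform in $n/k$. We have no formula for $G_c$, but its optimality conditions supply both kinds of bound.

In the next two lemmas, $\lambda\sim G_c$, $X\mid\lambda\sim\mathrm{Poi}(\lambda)$, and $s=1+c$. The sequences $a$ and $\ell$ are those of $G_c$.

**Lemma 3.** *For every $c>0$,*
$$
\mathbb EX^2\lesssim cs,\qquad \mathbb EX^3\lesssim cs^2,\qquad
\mathbb E\big[(\ell_X+\Phi(c)a_X)(sX+X^2)\big]\lesssim cs. \tag{11}
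$$

**Lemma 4.** *There is an absolute constant $\eta>0$ such that, for every $c>0$,*
$$
|\mathbb Ee^{\mathrm i\theta X}|\le(1+s^2\theta^2)^{-\eta c/s}\qquad(|\theta|\le\pi). \tag{12}
$$

These lemmas and Theorem 1 lead to the main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $k\ge2$,*
$$
\Phi\Big(\frac nk\Big)-\frac Cn\ \le\ R_{n,k}\ \le\ \Phi\Big(\frac nk\Big)+\frac1n. \tag{13}
$$

Theorem 2 has the following consequences.

- If $n,k\to\infty$ with $n/k\to c\in(0,\infty)$, then $R_{n,k}\to\Phi(c)$. This identifies the value bracketed in [7].
- By (6), $R_{n,k}/\Phi(n/k)=1+O(1/n+1/k)$, with no restriction on the ratio.
- The estimator (10), with the table of $G_{n/k}$, is minimax to within $(C+1)/n$ for every alphabet size.

**Remark 2.** The error in (13) cannot be replaced by $o(1/n)$. For fixed $k$, (6) gives $n\Phi(n/k)\to k/2$, whereas $nR_{n,k}\to(k-1)/2$ by [3].

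## V. Very Large Alphabets and Tuned Smoothing Rules

### A. The two ends of the risk curve

By (6), $\Phi(c)=1/(2c)-\Theta(c^{-2})$ as $c\to\infty$. At the other end, the leading term $\log(1/c)$ found in [7] has an unbounded correction.

**Theorem 3.** *Let $L=\log(1/c)$. As $c\to0$,*
$$
\Phi(c)=L-\log L-1+O\Big(\frac{\log L}L\Big).
$$
*Hence, whenever $n\to\infty$ and $k/n\to\infty$,*
$$
R_{n,k}=\log\frac kn-\log\log\frac kn-1+o(1).
$$

### B. Rules with data-dependent parameters

Fix an integer $J\ge0$. Call an estimator *$J$-affine* if, for every sample, it has the form $\hat p_i=T(N_i)$, where $T$ is affine on $\{J,J+1,\dots\}$. The function $T$ may depend on the whole sample in any way.

This class contains additive smoothing, interpolation with the uniform distribution, absolute discounting, and Good–Turing smoothing below a fixed count threshold; see [14] for these methods. Their parameters may be selected by marginal likelihood, cross-validation, or any other criterion.

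**Theorem 4.** *Fix $c\in(0,\infty)$ and $J\geq 0$. There is $\varepsilon>0$ such that every sequence of $J$-affine estimators satisfies*
$$
\liminf\big[\bar R(\hat p)-R_{n,k}\big]\ge\varepsilon
\qquad\text{as } n,k\to\infty,\ n/k\to c .
$$

The reason is that an eventually affine Bayes table requires a gamma or degenerate posterior, whereas $G_c$ has infinitely many isolated atoms.

## VI. Conclusion

The minimax KL risk of learning a discrete distribution is a single function of the number of samples per symbol, up to an error of optimal order $1/n$. This function is the value of a convex program for one Poisson observation. A fixed table attains the risk to that accuracy, so fitting a prior to the counts can improve the worst case by at most $O(1/n)$. We have not optimized $C$, and we do not know a closed form for $\Phi$. The exact coefficient of $1/n$ at a fixed ratio remains open.

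## Appendix A

This appendix proves the results in the order in which they were stated.

### A.1 Proof of Lemma 1

Let $E_1(\lambda)=\int_\lambda^\infty e^{-t}t^{-1}dt$. Then $\mathbb E_\lambda\psi(X+1)=\log\lambda+E_1(\lambda)$. Indeed, both sides have derivative $(1-e^{-\lambda})/\lambda$ and tend to $\psi(1)$ at zero. Using $\lambda w_{j-1}=jw_j$, we obtain
$$
r_{a^\circ}(\lambda)-\tfrac12=\mathbb E_\lambda u_X-\lambda E_1(\lambda),
$$
where $u_0=-0.01$ and, for $j\geq1$,
$$
u_j=a_j^\circ-j-\tfrac12+j\big(\psi(j)-\log a^\circ_{j-1}\big).
$$
By Jensen's inequality,
$$
e^\lambda E_1(\lambda)=\int_0^\infty\frac{e^{-t}}{\lambda+t}\,dt\ge\frac1{1+\lambda}\ge\frac{5-\lambda}9 .
$$
Thus $\lambda E_1(\lambda)\ge\frac59w_1(\lambda)-\frac29w_2(\lambda)$. Direct evaluation gives $u_1=0.5361\ldots$ and $u_2=-0.2381\ldots$. Hence $u_1-\frac59<-0.01$ and $u_2+\frac29<-0.01$.

For the remaining terms, we use the standard bounds
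$$
0\le\psi(y)-\log y+\frac1{2y}+\frac1{12y^2}\le\frac1{120y^4}\qquad(y>0) \tag{A.1}
$$
and $-\log(1-x)\le x+x^2/[2(1-x)]$ for $0\le x<1$. For $j\ge3$, they give
$$
u_j\le\frac1j\Big(0.05-\frac1{12}+\frac1{120j^2}\Big)\le-\frac{0.03}j .
$$
This proves (5). Integrating (5) and applying Jensen's inequality gives the upper bound in (6).

For the lower bound, take the gamma prior with shape $2$ and mean $c$, and put $\kappa=c/(c+2)$. Then $f_j=(j+1)(1-\kappa)^2\kappa^j$, so $\mathbb E[1/(X+1)]=1-\kappa$. The posterior is gamma with shape $j+2$ and scale $\kappa$. By (A.1),
$$
\ell_j=\kappa(j+2)\big[\psi(j+3)-\log(j+2)\big]\ge\kappa\Big(\frac12-\frac1{12(j+1)}\Big).
$$
Therefore $\varphi(c)\ge\kappa[1/2-(1-\kappa)/12]$, which implies both lower bounds in (6).

Finally, let $(\lambda_1,X_1)$ and $(\lambda_2,X_2)$ be independent pairs generated from a prior $G$ with mean at most $c$. For any table $a'$, estimate each $\lambda_i$ by $a'_{X_1+X_2}/2$. By independence, each estimate has expected loss at least $\rho(G)$. Identity (2) then gives
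$$
2\rho(G)\le\int r_{a'}\,d(G*G)+2c\log2 .
$$
Minimizing over $a'$ and maximizing over $G$ yields $2\varphi(c)\le\varphi(2c)+2c\log2$, which is (7). ∎

### A.2 Proof of Lemma 2

*Existence.* The infimum defining $\rho(G)$ may be restricted to tables that eventually agree with $a^\circ$. Indeed, replacing the entries after index $J$ increases the integrated risk by at most $\mathbb E[D(\lambda\|a_X^\circ);X>J]$, which tends to zero by (5). These tables have bounded continuous risks. Hence $\rho$ is concave and weakly upper semicontinuous. The set of priors with mean at most $c$ is weakly compact, so a maximizer $G$ exists.

*Optimality conditions.* The function $\varphi$ is concave, and so is continuous on $(0,\infty)$. Choose a supporting line at $c$:
$$
\varphi(c')\le A+Bc'\quad(c'\ge0),\qquad \varphi(c)=A+Bc. \tag{A.2}
$$
By (6), $\varphi(c)<1/2=\lim_{c'\to\infty}\varphi(c')$. Thus $B>0$, and (A.2) forces $G$ to have mean exactly $c$.

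Fix $\lambda_0\ge0$ and $t>0$, and let $a^t$ be the Bayes table of $G+t\delta_{\lambda_0}$. Homogeneity of $\rho$ and (A.2) give
$$
\rho(G)+t\,r_{a^t}(\lambda_0)\le\rho(G+t\delta_{\lambda_0})\le\varphi(c)+t(A+B\lambda_0).
$$
As $t\downarrow0$, each $a_j^t$ converges to the entry $a_j$ of the Bayes table of $G$. Fatou's lemma proves (8). The two sides of (8) have equal $G$-integrals, so equality holds almost surely. Also, $A\ge r_a(0)=a_0>0$.

*Uniqueness.* If $G'$ is another maximizer, (8) gives $\int r_a\,dG'\le\varphi(c)=\rho(G')$. Hence $a$ is also its Bayes table. Robbins' formula shows that $G$ and $G'$ give the same law of $X$. Since $\mathbb Ez^X=\mathbb Ee^{-(1-z)\lambda}$, they have the same Laplace transform and are equal.

*Support.* We use the classical analyticity argument for least favorable priors [15]. For each $\lambda>0$, there is $C_\lambda$ such that $y+|\log y|\le C_\lambda(1+D(\lambda\|y))$ for all $y>0$. Since $r_a$ is finite everywhere, the series $\sum_j a_j\lambda^j/j!$ and $\sum_j|\log a_j|\lambda^j/j!$ have infinite radius of convergence. Therefore
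$$
r_a(\lambda)=\lambda\log\lambda+\text{an entire function of }\lambda. \tag{A.3}
$$
The nonnegative function $A+B\lambda-r_a(\lambda)$ is thus analytic on $(0,\infty)$, and its derivative tends to $+\infty$ at zero. It follows that it has finitely many zeros in each bounded interval. The support of $G$ lies among these zeros.

If the support were contained in $[0,K]$, then $a_j\le K$ for all $j$. This would give $r_a(\lambda)\ge D(\lambda\|K)$ for $\lambda\ge K$, contradicting the linear bound (8). ∎

### A.3 Proof of Theorem 1

Apply (2) to $\boldsymbol\lambda=np$ and $y=\sum_it_{N_i}$. Dropping the last term gives
$$
\mathrm{KL}(p\|\hat p^{\,a})\le\frac1n\sum_iD(np_i\|t_{N_i}). \tag{A.4}
$$
Fix $x\in[0,1]$ and let $Y\sim\mathrm{Bin}(n,x)$. By convexity of $D$ in its second argument,
$$
\mathbb ED(nx\|t_Y)\le\mathbb E\Big[\Big(1-\frac Yn\Big)D(nx\|a_Y)\Big]+\mathbb E\Big[\frac YnD(nx\|Y);Y\ge1\Big].
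$$
Since $D\geq0$, Lemma B.1 bounds the first term by $r_a(nx)$.

The second term equals $x\,\mathbb ED(nx\|Y'+1)$, where $Y'\sim\mathrm{Bin}(n-1,x)$. We have $\mathbb E[nx/(Y'+1)]=1-(1-x)^n\le1$. Jensen's inequality therefore gives
$$
\mathbb ED(nx\|Y'+1)\le-nx+(n-1)x+1\le1 .
$$
Thus $\mathbb ED(nx\|t_Y)\le A+Bnx+x$. Set $x=p_i$ and sum in (A.4). ∎

### A.4 Proof of Lemma 3

*Bounds on $A$ and $B$.* We first show that
$$
A\lesssim\frac cs,\qquad 0\le\frac12-A\le\frac8s,\qquad B\gtrsim\frac1{s^2}. \tag{A.5}
$$
By (7) and (A.2), $2(A+Bc)\le A+2Bc+2c\log2$. Hence $A\le2c\log2$. Together with $A\le\varphi(c)\le1/2$, this gives the first bound.

Taking $c'=c/2$ in (A.2) gives $A\ge2\varphi(c/2)-\varphi(c)$, so (6) gives the second bound. Taking $1+c'=400s$ gives $399sB\ge\varphi(c')-\varphi(c)\ge1/(200s)$, which is the third.

*Weighted posterior risks.* Put $\mu_d=\mathbb E\lambda^d$. By (4), replacing the Bayes table by any other table increases the posterior loss at each count. We use shifts of $a^\circ$. From $jw_j=\lambda w_{j-1}$ and (5),
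$$
\begin{aligned}
\mathbb E[X\ell_X]&\le\mathbb E[XD(\lambda\|a^\circ_{X-1});X\geq1]=\mathbb E[\lambda r_{a^\circ}(\lambda)]\le c/2,\\
\mathbb E[X(X-1)\ell_X]&\le\mathbb E[X(X-1)D(\lambda\|a^\circ_{X-2});X\geq2]=\mathbb E[\lambda^2r_{a^\circ}(\lambda)]\le\mu_2/2.
\end{aligned}\tag{A.6}
$$

*An identity on the support.* Let $W=D(\lambda\|a_X)$ and $v(\lambda)=\mathbb E_\lambda a_X-\lambda$. The power series leading to (A.3) can be differentiated termwise, giving
$$
\lambda r_a'(\lambda)=\mathbb E_\lambda[(X-\lambda)W]+r_a(\lambda)-v(\lambda).
$$
At every positive atom of $G_c$, inequality (8) is tight, so $r_a(\lambda)=A+B\lambda$ and $r_a'(\lambda)=B$. Consequently,
$$
\mathbb E_\lambda[(X-\lambda)W]=v(\lambda)-A\qquad G_c\text{-almost surely}. \tag{A.7}
$$
If zero is an atom, (A.7) also holds there, because $v(0)=a_0=A$.

*Second moment.* Equation (A.7) gives
$$
\lambda(A+B\lambda)=\mathbb E_\lambda[XW]+A-v(\lambda).
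$$
We have $\mathbb Ev(\lambda)=0$ and $\mathbb E[XW]=\mathbb E[X\ell_X]$. Integrating and using (A.5) and (A.6), we obtain
$$
B\mu_2\le c(\tfrac12-A)+A\lesssim c/s,\qquad \mu_2\lesssim cs. \tag{A.8}
$$

*Third moment.* Since $W\ge0$ and $X^2\ge\lambda^2+2\lambda(X-\lambda)$, equation (A.7) gives
$$
\lambda^2(A+B\lambda)\le\mathbb E_\lambda[X^2W]+2A\lambda-2\lambda v(\lambda).
$$
Because $\mu_2<\infty$ and $a_X$ is the posterior mean,
$$
-\mathbb E[\lambda v(\lambda)]=\mathbb E(\lambda-a_X)^2\le\mathbb E(\lambda-X)^2=c .
$$
Integrating and using (A.5), (A.6) and (A.8) yields
$$
B\mu_3\le(\tfrac12-A)\mu_2+\tfrac c2+2Ac+2c\lesssim c,\qquad \mu_3\lesssim cs^2. \tag{A.9}
$$

The first two bounds in (11) follow from $\mathbb EX^2=\mu_2+c$ and $\mathbb EX^3=\mu_3+3\mu_2+c$.

For the last bound, (A.6) and (A.8) give $\mathbb E[\ell_X(sX+X^2)]\lesssim cs$. Since $\Phi(c)=B+A/c$, equations (A.5), (A.8) and (A.9) give $\Phi(c)\mu_2\lesssim c$ and $\Phi(c)\mu_3\lesssim cs$. Hence
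$$
\Phi(c)\,\mathbb E[a_X(sX+X^2)]=\Phi(c)\big[(s+1)\mu_2+\mu_3\big]\lesssim cs. \qquad ∎
$$

### A.5 Proof of Lemma 4

Write $\chi(\theta)=\mathbb Ee^{\mathrm i\theta X}$.

*Case $s\le1200$.* Put $x=2\theta^2/\pi^2\in[0,2]$. Then
$$
|\chi(\theta)|\le\mathbb Ee^{-\lambda(1-\cos\theta)}\le\mathbb Ee^{-\lambda x}\le1-x\,\mathbb E\frac\lambda{1+2\lambda}.
$$
By Cauchy–Schwarz and (A.8), the last expectation is at least $c^2/(c+2\mu_2)\gtrsim c/s$. Since $\log(1+s^2\theta^2)\le1200^2\theta^2$, inequality (12) follows.

*Case $s>1200$.* Let $D_j=D(a_j\|a_j^\circ)$. By (4), $\int r_{a^\circ}dG_c=\varphi(c)+\mathbb ED_X$. Thus (5) and (6) imply
$$
\mathbb ED_X+\frac1{100}\,\mathbb E\frac1{X+1}\le\frac2s .
$$
From (1) and $j\le a^\circ_j\le j+1$,
$$
|a_j-j-1|\le1+D_j+2\sqrt{a_j^\circ D_j}\le2+2(j+1)D_j .
$$
Robbins' formula now gives
$$
f_0+\sum_{j\ge0}|f_{j+1}-f_j|
=f_0+\mathbb E\frac{|a_X-X-1|}{X+1}
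\le2\,\mathbb ED_X+3\,\mathbb E\frac1{X+1}\le\frac{600}s .
$$
The left side bounds $|(1-e^{\mathrm i\theta})\chi(\theta)|$. Hence
$$
|\chi(\theta)|\le\frac{300\pi}{s|\theta|}\qquad(0<|\theta|\le\pi). \tag{A.10}
$$

Put $\theta_0=600\pi/s<\pi/2$. The ratio $\log(x/(300\pi))/\log(1+x^2)$ is bounded away from zero for $x\ge600\pi$. So (A.10) implies (12) for $\theta_0\le|\theta|\le\pi$.

If $0<|\theta|<\theta_0$, choose $l$ with $2^l|\theta|\in[\theta_0,2\theta_0)$. Then $|\chi(2^l\theta)|\le1/2$ by (A.10). Applying $1-\cos2x\le4(1-\cos x)$ to the difference of two independent copies of $X$ gives the standard inequality $1-|\chi(2\theta)|^2\le4(1-|\chi(\theta)|^2)$. Iterating it,
$$
1-|\chi(\theta)|^2\ge\frac34\,4^{-l}\ge\frac{3\theta^2}{16\theta_0^2}\gtrsim s^2\theta^2 .
$$
This proves (12) on the remaining range. ∎

### A.6 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, put
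$$
c=n/k,\qquad s=1+c,\qquad M=n/s,\qquad V=ns,\qquad m=n+1 .
$$
By Lemmas 3 and 4, Lemma B.2 applies with an absolute threshold $M_0$.

*Case $M\ge M_0$.* Draw independent pairs $(\lambda_i,X_i)$, $i=1,\dots,k$, with $\lambda_i\sim G_c$ and $X_i\mid\lambda_i\sim\mathrm{Poi}(\lambda_i)$. Let $\mathbf X=(X_i)$, $\Lambda=\sum_i\lambda_i$ and $S=\sum_iX_i$. Let $P_h$ be the mass function of $X_1+\dots+X_h$, and put $Q_j=P_{k-1}(n-j)$.

Define $Z=\mathbb E[\Lambda;S=n]$. Conditioning on $\Lambda$ and on $\mathbf X$, respectively, gives
$$
Z=mP_k(m)=k\sum_jf_ja_jQ_j. \tag{A.11}
$$

Let $\hat p$ be any estimator with finite worst-case risk. Given $\boldsymbol\lambda$ and $S=n$, the vector $\mathbf X$ is multinomial with probabilities $\boldsymbol\lambda/\Lambda$. Therefore
$$
\bar R(\hat p)Z\ge\mathbb E\big[\Lambda\,\mathrm{KL}(\boldsymbol\lambda/\Lambda\,\|\,\hat p(\mathbf X));S=n\big].
$$
Apply (2) with $y=m$, and then apply (4) to each coordinate conditionally on $\mathbf X$. This gives
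$$
\bar R(\hat p)Z\ge k\sum_jf_j\ell_jQ_j+\mathcal E-\mathbb E[D(\Lambda\|m);S=n],
$$
where
$$
\mathcal E=\mathbb E\Big[\sum_iD\big(a_{X_i}\|m\hat p_i(\mathbf X)\big);S=n\Big]\ge0 .
$$
We have $\sum_jf_j(\ell_j-\Phi(c)a_j)=\varphi(c)-c\Phi(c)=0$. Subtracting $\Phi(c)Z$ and using (A.11), we obtain
$$
(\bar R(\hat p)-\Phi(c))Z\ge\mathcal E+k\sum_jf_j(\ell_j-\Phi(c)a_j)(Q_j-Q_0)-\mathbb E[D(\Lambda\|m);S=n]. \tag{A.12}
$$

By Lemma B.2(iii) and (11), the absolute value of the middle term is at most
$$
CkV^{-3/2}\,\mathbb E\big[(\ell_X+\Phi(c)a_X)(sX+X^2)\big]\lesssim kcs\,V^{-3/2}=V^{-1/2}.
$$

For the last term, note that $\mathbb E[\Lambda^2;S=n]=m(m+1)P_k(m+1)$. By (1) and Lemma B.2(i)–(ii),
$$
\begin{aligned}
\mathbb E[D(\Lambda\|m);S=n]&\le m^{-1}\,\mathbb E[(\Lambda-m)^2;S=n]\\
&=m\big[P_k(m+1)-2P_k(m)+P_k(m-1)\big]+P_k(m+1)\\
&\lesssim nV^{-3/2}+V^{-1/2}\lesssim V^{-1/2}.
\end{aligned}
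$$

Finally, $Z\gtrsim nV^{-1/2}$ by Lemma B.2(i). Dividing (A.12) by $Z$ gives
$$
\bar R(\hat p)\ge\Phi(c)+\frac{\mathcal E}Z-\frac Cn, \tag{A.13}
$$
which proves the claim in this case.

*Case $M<M_0$.* Since $M=nk/(n+k)\ge\min(n,k)/2$, either $k<2M_0$ or $n<2M_0\le k$.

If $k<2M_0$, then $\Phi(n/k)\le k/(2n)\le M_0/n$ by (6), and $R_{n,k}\ge0$ suffices.

If $n<2M_0\le k$, choose $n'=2^ln\in[2M_0,4M_0)$. The first case applies to $(n',k)$. By monotonicity and (7),
$$
R_{n,k}\ge R_{n',k}\ge\Phi(n'/k)-C\ge\Phi(n/k)-\log(4M_0)-C .
$$
Since $n<2M_0$, the subtracted constant is at most an absolute multiple of $1/n$. ∎

### A.7 Proof of Theorem 3

Assume throughout that $L$ is large.

*Lower bound.* Take $G=(1-cL)\delta_0+cL\,\delta_{1/L}$, which has mean $c$. Its Bayes table satisfies $a_0=ce^{-1/L}/f_0\le c$. Hence
$$
\Phi(c)\ge\frac{f_0\ell_0}c=e^{-1/L}\log\frac1{La_0}\ge\Big(1-\frac1L\Big)(L-\log L)\ge L-\log L-1 .
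$$

*Upper bound.* Take the table $a_0=c$, $a_1=1/L$, and $a_j=j-1$ for $j\ge2$. By (1), the counts $j\ge2$ contribute at most
$$
\lambda\sum_{i\ge1}w_i(\lambda)\frac{(\lambda-i)^2}{i(i+1)}\le\lambda\min\{\lambda/2,4\}
$$
to $r_a(\lambda)$. The first bound uses the Poisson variance. The second uses $(\lambda-i)^2\le\lambda^2+i^2$ and $\lambda^2w_i/[i(i+1)]\le3w_{i+2}$.

Put $H=L-\log L-1+1/L$ and $U=H+(1+\lambda)\log(\lambda L)$. Adding the terms $j=0,1$ gives, for $\lambda>0$,
$$
\frac{r_a(\lambda)-c}\lambda\le e^{-\lambda}U+\min\{\lambda/2,4\}. \tag{A.14}
$$
If $U\le0$ or $\lambda\ge1$, the right side is at most $L/e+O(\log L)\le H-1$.

Otherwise, let $z=\lambda/(1+\lambda)$. We have $e^{-\lambda}\le1/(1+\lambda)$, $\log\lambda\le\log z+\lambda$, and $\lambda\le2z$. The right side of (A.14) is therefore at most
$$
H+\log(Lz)-(H-3)z\le H-1+\log\frac L{H-3}.
$$
Thus (8) holds with $A=c$ and $B=H-1+\log(L/(H-3))$. By (9),
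$$
\Phi(c)\le H+\log\frac L{H-3}=L-\log L-1+O\Big(\frac{\log L}L\Big).
$$
The statement for $R_{n,k}$ follows from Theorem 2. ∎

### A.8 Proof of Theorem 4

We first show that the Bayes table of $G_c$ is not affine on $\{J,J+1,\dots\}$. By Robbins' formula, the posterior given $X=J$ has $d$th moment $a_Ja_{J+1}\cdots a_{J+d-1}$. Suppose that $a_{J+i}=a_J+bi$ for all $i\ge0$. Positivity forces $b\ge0$. The posterior moments are then those of a gamma law if $b>0$, and of a point mass if $b=0$. Both laws are determined by their moments, and both contradict the description of the support in Lemma 2.

Hence there is $j\ge J$ such that $(a_j,a_{j+1},a_{j+2})$ is not an arithmetic progression. Define
$$
\delta=\inf_y\sum_{l=0}^2\big(\sqrt{a_{j+l}}-\sqrt{y_l}\big)^2>0,\qquad f_*=\min_{0\le l\le2}f_{j+l}>0,
$$
where the infimum is over nonnegative arithmetic progressions $(y_0,y_1,y_2)$. The quantity $\delta$ is a squared distance to a closed set, so it is continuous in the three table entries.

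As $n/k\to c$, we have $G_{n/k}\to G_c$ weakly. Indeed, upper semicontinuity of $\rho$ and continuity of $\varphi$ make every limit point a maximizer in (3), and that maximizer is unique. Each $f_i$ and $a_i$ therefore converges. For large $n$, the two quantities above, computed for $G_{n/k}$, exceed $\delta/2$ and $f_*/2$.

Now use the construction of Section A.6. By Hoeffding's inequality, each of the counts $j,j+1,j+2$ occurs for at least $kf_*/4$ symbols, except with probability $3e^{-kf_*^2/8}$. Outside this exceptional event, the values that $m\hat p$ assigns to the three counts form a nonnegative arithmetic progression. By (1),
$$
\mathcal E\ge\frac{k\delta f_*}8\big(P_k(n)-3e^{-kf_*^2/8}\big).
$$
Lemma B.2(i) gives $P_k(n)\gtrsim V^{-1/2}$ and $Z\lesssim nV^{-1/2}$. Since $V=O(k)$, we get $\liminf\mathcal E/Z\gtrsim\delta f_*/c$. Combining (A.13) with the upper bound in (13) completes the proof. ∎

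## Appendix B

The first lemma is a binomial–Poisson comparison; related density-ratio bounds appear in [16].

**Lemma B.1.** *For $x\in[0,1]$ and $0\le j\le n$,*
$$
\Big(1-\frac jn\Big)\binom njx^j(1-x)^{n-j}\le w_j(nx).
$$

*Proof.* The cases $j=n$ and $x=0$ are immediate. Otherwise, the ratio of the left side to the right side is
$$
\Big(1-\frac jn\Big)\frac{n!}{(n-j)!\,n^j}(1-x)^{n-j}e^{nx}.
$$
This expression is largest at $x=j/n$, where it equals $u_n/u_{n-j}$ with $u_l=l!\,e^l/l^{l+1}$. Since $u_{l+1}/u_l=e/(1+1/l)^{l+1}<1$, the ratio is at most one. ∎

The second lemma follows the classical Fourier proof of the local limit theorem [17], keeping track of the dependence on the mean.

**Lemma B.2.** *Let $c=n/k$, $s=1+c$, $M=n/s$ and $V=ns$. Let $X$ be a nonnegative integer-valued random variable with mean $c$. Suppose that $\mathbb EX^2\le Kcs$, $\mathbb EX^3\le Kcs^2$, and (12) holds. Let $P_h$ be the mass function on $\mathbb Z$ of a sum of $h$ independent copies of $X$. There is $M_0\geq4$ such that, for $M\ge M_0$:*

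*(i) $P_k(n)\gtrsim V^{-1/2}$, $P_k(n+1)\gtrsim V^{-1/2}$, and $\sup_xP_k(x)\lesssim V^{-1/2}$;*

*(ii) $\sup_x|P_h(x+1)-2P_h(x)+P_h(x-1)|\lesssim V^{-3/2}$ for $h\in\{k-1,k\}$;*

*(iii) $|P_{k-1}(n-j)-P_{k-1}(n)|\lesssim(sj+j^2)V^{-3/2}$ for every integer $j\ge0$.*

*Here $M_0$ and the implied constants depend only on $K$ and $\eta$.*

*Proof.* Let $\sigma^2=\operatorname{Var}X$, and define
$$
\xi(\theta)=\mathbb Ee^{\mathrm i\theta(X-c)},\qquad g(\theta)=e^{-\sigma^2\theta^2/2},\qquad F(\theta)=(1+s^2\theta^2)^{-\eta M/2}.
$$
Expanding (12) at zero gives $\sigma^2\ge2\eta cs$. Hence $g$ also satisfies the bound in (12). Since $k\ge M\ge4$, we have $k-2\ge k/2$. Therefore $|\xi|^l\le F$ and $g^l\le F$ on $[-\pi,\pi]$ for every $l\ge k-2$.

For $\eta M\ge10$ and $0\le d\le4$, the beta integral gives
$$
\int_{\mathbb R}|\theta|^dF(\theta)\,d\theta
=s^{-d-1}\,\mathrm{Beta}\Big(\frac{d+1}2,\frac{\eta M-d-1}2\Big)\lesssim V^{-(d+1)/2}. \tag{B.1}
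$$
Fourier inversion reads
$$
P_h(x)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm i(x-hc)\theta}\,\xi(\theta)^h\,d\theta. \tag{B.2}
$$
Each difference in $x$ multiplies the integrand by a factor of modulus at most $|\theta|$. Thus (B.1) proves (ii) and the upper bound in (i).

The laws with characteristic functions $\xi$ and $g$ have the same first two moments, and both have third absolute moment $\lesssim cs^2$. Taylor's theorem gives $|\xi-g|\lesssim cs^2|\theta|^3$. Hence, for $h\in\{k-1,k\}$,
$$
|\xi^h-g^h|\lesssim kcs^2|\theta|^3F=sV|\theta|^3F .
$$
By (B.1), replacing $\xi$ with $g$ in (B.2) changes each value by $O(s/V)=O(V^{-1/2}M^{-1/2})$. It changes each first difference by $O(sV^{-3/2})$.

For $h=k$ and $x\in\{n,n+1\}$, the Gaussian version of (B.2) is at least
$$
\frac1{2\pi}\int_{|\theta|\le V^{-1/2}}g^k\,d\theta-\frac1{4\pi}\int_{\mathbb R}\theta^2F\,d\theta .
$$
The first term is $\gtrsim V^{-1/2}$ because $k\sigma^2\le KV$. The second is $O(V^{-3/2})$. Since $V\ge M$, taking $M_0$ large proves the lower bounds in (i).

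For $h=k-1$, the points $x=n$ and $x=n-1$ have $x-hc=c$ and $x-hc=c-1$. Since $g$ is even and $|\cos((c-1)\theta)-\cos(c\theta)|\le s\theta^2$, the two Gaussian values differ by $O(sV^{-3/2})$. Therefore
$$
|P_{k-1}(n-1)-P_{k-1}(n)|\lesssim sV^{-3/2}.
$$
Summing the second differences in (ii) twice gives (iii). ∎

## References

[1] R. E. Krichevskiy. Laplace's law of succession and universal encoding. *IEEE Transactions on Information Theory*, 44, 1998.

[2] D. Braess, J. Forster, T. Sauer, and H. U. Simon. How to achieve minimax expected Kullback–Leibler distance from an unknown finite distribution. In *Algorithmic Learning Theory*, 2002.

[3] D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 128, 2004.

[4] F. Komaki. Asymptotically minimax Bayesian predictive densities for multinomial models. arXiv:1112.0818, 2011.

[5] S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh. On learning distributions from their samples. In *Conference on Learning Theory*, 2015.

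[6] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. *Mathematical Statistics and Learning*, 9:69–144, 2026.

[7] L. Paninski. Variational minimax estimation of discrete distributions under KL loss. In *Advances in Neural Information Processing Systems*, 2004.

[8] M. Falahatgar, M. I. Ohannessian, A. Orlitsky, and V. Pichapati. The power of absolute discounting: all-dimensional distribution estimation. In *Advances in Neural Information Processing Systems*, 2017.

[9] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. In *Advances in Neural Information Processing Systems*, 2015.

[10] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv preprint, 2025.

[11] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99, 1994.

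[12] I. M. Johnstone and K. B. MacGibbon. Asymptotically minimax estimation of a constrained Poisson vector via polydisc transforms. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 29, 1993.

[13] H. Robbins. An empirical Bayes approach to statistics. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

[14] S. F. Chen and J. Goodman. An empirical study of smoothing techniques for language modeling. *Computer Speech and Language*, 13, 1999.

[15] M. N. Ghosh. Uniform approximation of minimax point estimates. *Annals of Mathematical Statistics*, 35, 1964.

[16] L. Dümbgen and J. A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. *Statistics and Probability Letters*, 165, 2020.

[17] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
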